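# Greedy Pricing with Median Regression: From Incomplete Learning to Strong Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete learning occurs when a learner's decisions stop producing the data that would expose its mistakes. The standard example is greedy pricing under linear demand with unknown intercept and slope. This problem has a continuum of *decoys*: wrong models that predict demand exactly at their own optimal prices. For finite model classes, greedy learning fails precisely when a decoy exists. Whether this criterion extends to continuous problems has been open. We show that it does not. If the seller refits by least absolute deviations after every sale, with the slope restricted to a known interval, then the greedy price converges to the optimal price almost surely, and both parameters are learned. The result holds for every admissible parameter and every choice of initial prices. It uses no forced exploration, randomization, covariates, or moment assumptions. Under Laplace noise, the policy is greedy maximum likelihood. Least squares can still fail in the same model.

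## 1 Introduction

A learner that chooses its own data can lose the ability to detect its errors. This is known as *incomplete learning*. For example, a seller who always charges the best price for a fitted demand curve may soon charge almost the same price every day. Further sales then say little about the slope of the curve, which is what determines whether that price is right.

The same difficulty underlies the need for exploration in bandit problems. Slivkins, Xu and Zuo (2025) identify its cause for finite model classes. Call a model a *decoy* if its optimal action is suboptimal in truth, yet it agrees with the true model at that action. They show that the greedy algorithm has sublinear regret from every warm start exactly when there is no decoy, and they extend their analysis to greedy maximum likelihood. For infinite classes they obtain a partial characterization, which requires finitely many actions and a margin condition. This leaves a basic question: *in a continuous problem, must a decoy prevent a greedy learner from learning?*

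Pricing is the natural test case. At price $p_t$, the seller observes
$$
y_t=D(p_t)+\varepsilon_t,\qquad D(p)=a-bp,
$$
where $a$ and $b$ are unknown. The revenue $pD(p)$ is maximized at $p^*=a/(2b)$. A whole interval of prices is supported by decoys, and greedy least squares is inconsistent (den Boer and Zwart, 2014). The standard remedy is to vary prices deliberately.

We show that it is enough to replace the squared loss by the absolute loss. The main difficulty is that the information in the data is generated by the estimation errors themselves. Classical consistency results require the cumulative price dispersion to grow faster than $\log t$ (Lai and Wei, 1982). A greedy policy enforces no such growth, so the analysis must take place at and below this threshold.

**Our contributions.**

1. **Strong consistency without exploration.** Greedy median regression learns $(a,b)$ and $p^*$ almost surely (Theorem 3.1). To our knowledge, this is the first consistency result in this model for a greedy policy that refits on all data after every observation.

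2. **The decoy criterion fails for continuous problems.** Under Laplace noise, greedy maximum likelihood has sublinear regret from every warm start, despite a continuum of decoys (Corollary 3.2).

3. **A separation between losses.** With the same parameter set, price range and noise, greedy least squares can fail (Proposition 3.7). Hence no property of the model class and instance alone decides whether greedy learning succeeds.

### 1.1 Related Work

**Incomplete learning.** Rothschild (1974) showed that a seller can settle on a wrong price forever. Lai and Robbins (1982) proved that iterated least squares control can be inconsistent, and den Boer and Zwart (2014) proved this for pricing. Kaji, Kandori and Yamamoto (2026) show that Bayesian sellers in a Gaussian model learn incorrectly with prior-predictive probability one, even when they experiment optimally. Forced price dispersion restores learning and gives near-optimal regret rates (den Boer and Zwart, 2014; Keskin and Zeevi, 2014). We remove the forced dispersion, but we do not prove a rate.

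**Successful greedy learning.** Greedy maximum likelihood works when every price identifies the parameter (Broder and Rusmevichientong, 2012), so that there are no decoys. It is also known that random covariates can supply the missing variation (Kannan et al., 2018; Bastani, Bayati and Khosravi, 2021). Keskin and Zeevi (2018) avoid incomplete learning in one-parameter models by limiting the estimator's memory. None of these mechanisms is present here.

**Median regression.** We use the fact that regression quantiles interpolate observations (Koenker and Bassett, 1978), and we linearize sums of signs in the manner of Bahadur (1966). Both tools are applied to an adaptive design whose information may be bounded.

## 2 Background and Setup

### 2.1 Greedy Median Regression

Prices lie in $[l,h]$, where $0<l<h$. The seller knows bounds $0<b_-<b_+$ on the slope and uses the parameter set $\Theta=\mathbb R\times[b_-,b_+]$. The first $t_0\ge1$ prices are arbitrary and deterministic. For $t\ge t_0$,
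$$
\hat\theta_t=(\hat a_t,\hat b_t)\in\arg\min_{(a',b')\in\Theta}\sum_{i\le t}|y_i-a'+b'p_i|,
\qquad
p_{t+1}=\operatorname{clip}_{[l,h]}\Big(\frac{\hat a_t}{2\hat b_t}\Big).
\tag{1}
$$
We take $\hat\theta_t$ to be an extreme point of the set of minimizers. It may be selected by any rule measurable with respect to the history $\mathcal F_t$.

Identify $(a',b')$ with the line $p\mapsto a'-b'p$. A line in $\Theta$ is a *vertex* if it passes through two observations, or if it passes through one and has $b'\in\{b_-,b_+\}$. Every $\hat\theta_t$ is a vertex. Otherwise it could be rotated or shifted in both directions, with the loss affine along the move.

### 2.2 Self-Confirming Prices

For $c\in[l,h]$, define
$$
b(c)=\frac{D(c)}c,\qquad \ell_c(p)=b(c)(2c-p).
$$
This line agrees with $D$ at $c$. Its error is
$$
\gamma_c(p):=\ell_c(p)-D(p)=\beta(c)(p-c),\qquad \beta(c)=b-b(c),
$$
and $\beta(c)=0$ only for $c=p^*$. The line belongs to $\Theta$ exactly when
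$$
c\in\mathcal C:=\Big[\frac a{b+b_+},\ \frac a{b+b_-}\Big],
$$
and then its optimal price is $c$. Thus every $c\in\mathcal C\setminus\{p^*\}$ gives a decoy.

If $(a',b')\in\Theta$ has error $g(p)=a'-b'p-D(p)$ and unclipped optimal price $q=a'/(2b')$, then
$$
2b'(q-c)=g(c)+c\,\{b(c)-b'\}.
\tag{2}
$$

### 2.3 Assumptions and Notation

**Assumption 2.1 (Parameters).** We have $b\in[b_-,b_+]$ and $\mathcal C\subset(l,h)$.

This holds under the usual assumption that $(a,b)$ lies in a known box $[a_-,a_+]\times[b_-,b_+]$ whose optimal prices are all in $(l,h)$.

**Assumption 2.2 (Noise).** The $\varepsilon_t$ are i.i.d. with median zero. Their density $f$ is bounded, positive at $0$, and Lipschitz near $0$.

For symmetric integrable noise, $D$ is also the mean demand.

**Notation.** Let $\bar p_t$ be the average of the first $t$ prices, and set
$$
u_t=p_{t+1}-\bar p_t,\qquad J_t=\sum_{i\le t}(p_i-\bar p_t)^2.
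$$
Then $\bar p_{t+1}-\bar p_t=u_t/(t+1)$ and $J_{t+1}-J_t=tu_t^2/(t+1)$. Let $g_t$ be the error of $\hat\theta_t$, with slope $\beta_t=b-\hat b_t$. We write $\|g\|=\max_{[l,h]}|g|$ and fix $\eta=1/20$. A *dyadic* integer is a power of two. Constants $C$ are deterministic and may change between lines. Constants in $O(\cdot)$ may depend on the sample path.

## 3 Strong Consistency of Greedy Median Regression

Section 3.1 states the main result, and Sections 3.2 and 3.3 give the steps of its proof. Section 3.4 treats least squares. All proofs not given here are in Appendix A.

### 3.1 Convergence to the Optimal Price

**Theorem 3.1 (Strong consistency).** *Under Assumptions 2.1 and 2.2, the policy (1) satisfies $\hat\theta_t\to(a,b)$ and $p_t\to p^*$ almost surely.*

The regret after $T$ rounds is $R_T=b\sum_{t\le T}(p_t-p^*)^2$. The theorem and bounded convergence give the following.

**Corollary 3.2 (Sublinear regret despite decoys).** *For every choice of initial prices, $R_T=o(T)$ almost surely and $\mathbb E R_T=o(T)$. In particular, under Laplace noise, greedy maximum likelihood has sublinear regret on every instance satisfying Assumption 2.1, although each has a continuum of decoys.*

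### 3.2 Limit of the Average Price

Assumptions 2.1 and 2.2 are in force from now on.

**Proposition 3.3.** *Almost surely, $\bar p_t$ converges to some $c\in\mathcal C$. On the event $\mathcal E=\{c\ne p^*\}$,*
$$
J_t\le\sum_{i\le t}(p_i-c)^2=O(\log t),
\qquad
|\bar p_t-c|+|g_t(c)|=O\big(\sqrt{\log t/t}\big).
\tag{3}
$$

From here on, $c$ denotes this random limit. Set
$$
x_i=p_i-c,\qquad r_i=y_i-\ell_c(p_i),\qquad
S_t=\sum_{i\le t}|x_i|,\qquad Q_t=\sum_{i\le t}x_i^2.
$$

### 3.3 Exclusion of a Wrong Limit

An observation that lies close to $\ell_c$, at a price far from $c$, can hold the fit in place. Call $j$ a *pin* if $r_j=0$. Call a dyadic $T$ *clean* if every element of
$$
P(T)=\{j\le T:\ |x_j|\ge T^{-\eta},\ |r_j|\le T^{-1/3}\}
$$
is a pin.

**Lemma 3.4.** *Almost surely on $\mathcal E$, there is at most one pin, and infinitely many $T$ are clean.*

Let $W(T)$ be the set of dyadic $n\in[T^{0.92},T^{0.98}]$.

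**Proposition 3.5 (A wrong limit must be approached quickly).** *Almost surely on $\mathcal E$,*
$$
\max_{n\in W(T)}\frac{S_{2n}}{\sqrt n}\longrightarrow0
\quad\text{as }T\to\infty\text{ through clean values}.
\tag{4}
$$

**Proposition 3.6 (Median regression cannot settle that quickly).** *The event that $\mathcal E$ occurs and (4) holds has probability zero.*

The last step is where interpolation matters. Under (4), only $o(\sqrt n)$ vertices are available for the typical rounds in $[n,2n)$. Each can be the minimizer only $O(\sqrt n)$ times in expectation, because it is optimal only when a random walk of residual signs is near zero. These vertices cannot account for order $n$ rounds.

Together the two propositions give $\bar p_t\to p^*$. A convexity argument then yields Theorem 3.1.

### 3.4 Comparison with Least Squares

The known failures of least squares are proved under other assumptions. The next result shows that our slope bounds do not explain Theorem 3.1.

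**Proposition 3.7.** *Let the noise be centered Gaussian or Laplace, and replace the absolute loss in (1) by the squared loss. For every instance satisfying Assumption 2.1, there are initial prices for which $\liminf_t|p_t-p^*|>0$ with positive probability.*

## 4 Conclusion

Greedy median regression learns a linear demand curve almost surely, although the problem has decoys and greedy least squares can fail. The decoy criterion for finite classes therefore does not extend to continuous problems. Our proof is specific to two parameters and gives no convergence rate. Regret rates and higher-dimensional linear bandits remain open.

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics* 37.

Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.

Broder, J., and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research* 60.

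den Boer, A. V., and Zwart, B. (2014). Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Hall, P., and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kaji, T., Kandori, M., and Yamamoto, Y. (2026). Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027.

Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.

Keskin, N. B., and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62.

Keskin, N. B., and Zeevi, A. (2018). On incomplete learning and certainty-equivalence control. *Operations Research* 66.

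Koenker, R., and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Lai, T. L., and Robbins, H. (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3.

Lai, T. L., and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory* 9.

Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Annals of Statistics* 15.

## A Theoretical Details

### A.1 Preparation Lemmas

We use two standard facts about a square-integrable martingale $M_t$ with $M_0=0$ and predictable variation $v_t$.

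- **(F)** If the increments are bounded by a fixed constant, then for each $k$ there is a $C$ such that $\mathbb P\{|M_t|>C(\sqrt{v_t\log t}+\log t)\}\le t^{-k}$ for $t\ge2$. This is the inequality of Freedman (1975), applied on dyadic ranges of $v_t$.
- **(S)** Almost surely, $M_t=o(v_t)+O(1)$ (Hall and Heyde, 1980, Chapter 2).

For affine $g$, let $s_i(g)=1$ if $\varepsilon_i>g(p_i)$, and $s_i(g)=-1$ otherwise. Define
$$
L_t(g)=\sum_{i\le t}|\varepsilon_i-g(p_i)|,\qquad E_t=\sum_{i\le t}s_i(0),
$$
$$
\mu(z)=1-2\,\mathbb P(\varepsilon_1\le z),\qquad
\xi_i(g)=s_i(g)-\mu(g(p_i)),\qquad
\Psi(z)=\mathbb E\big(|\varepsilon_1-z|-|\varepsilon_1|\big).
$$
We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''=2f$. On each bounded interval, therefore, $\kappa_1z^2\le\Psi(z)\le\kappa_2z^2$ for some $0<\kappa_1\le\kappa_2$.

Let $w_{z,\rho}(p)=\operatorname{clip}_{[-1,1]}((p-z)/\rho)$. A *weight* at time $t$ is one of the functions $1$, $w_{z,\rho}$ or $|w_{z,\rho}|$, with $z\in[l,h]$ and $\rho\in[1/t,1]$.

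**Lemma A.1.** *Fix $M<\infty$. Almost surely, for all large $t$, the following hold simultaneously for all affine $g,g'$ of norm at most $M$, all weights $w$, and all $r\in[0,1]$. Sums are over $i\le t$.*

(a) $L_t(g)-L_t(0)\ge C^{-1}\sum g(p_i)^2-C\log t$.

(b) $\big|\sum w(p_i)\{\xi_i(g)-\xi_i(g')\}\big|\le C\big(\log t\sum w(p_i)^2|g(p_i)-g'(p_i)|\big)^{1/2}+C\log t$.

(c) $\sum|w(p_i)|\,\mathbf 1\{|\varepsilon_i-g(p_i)|\le r\}\le Cr\sum|w(p_i)|+C\log t$.

*Proof.* (a) The $i$th increment of $L_t(g)-L_t(0)$ is bounded in absolute value by $|g(p_i)|$ and has conditional mean at least $\kappa_1g(p_i)^2$. By Hoeffding's lemma,
$$
\exp\Big(-\kappa_1\{L_t(g)-L_t(0)\}+\tfrac12\kappa_1^2\sum g(p_i)^2\Big)
$$
is a supermartingale. Apply Markov's inequality on a grid of mesh $1/t$, and then Borel–Cantelli. Rounding $g$ to the grid changes each side by at most $C$.

(b) By (F) and Borel–Cantelli, the bound holds on a grid of mesh $t^{-4}$ in $(g,g',z,\rho)$, with $M$ enlarged. Rounding $g$ to a grid point $g^\circ$ changes $s_i$ only if $|\varepsilon_i-g^\circ(p_i)|\le Ct^{-4}$. The grid bound for $w=1$ and $g^\circ\pm C't^{-4}$ shows that there are at most $C\log t$ such indices. All other rounding errors total at most $C$.

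(c) Apply (b) to $|w|$ and $g\pm(r+1/t)$, and use that $\mu$ is Lipschitz. ∎

**Lemma A.2.** *Almost surely, for all large $t$:*

(a) $\|g_t\|\le C$ *and* $t\,g_t(\bar p_t)^2+\beta_t^2J_t=\sum_{i\le t}g_t(p_i)^2\le C\log t$.

(b) *No line in $\Theta$ contains three observations, and* $|\sum_{i\le t}s_i(g_t)|\le4$.

(c) $E_t=O(\sqrt{t\log t})$ *and* $\sum_{k\le t}E_k^2/k^2\le(1+o(1))\log t$.

*Proof.* (a) The intercept $\hat a_t$ is a median of $a+\varepsilon_i+(\hat b_t-b)p_i$, so it is eventually bounded by a deterministic constant. Now use $L_t(g_t)\le L_t(0)$ and Lemma A.1(a).

(b) Given the past, each observation has a continuous law. Hence two observations at the same price are distinct, and no observation falls on a nonvertical line through two earlier ones. The bound is the optimality condition in the intercept, with at most two zero residuals.

(c) The first bound follows from (F). The second is a special case of the accumulated prediction error law of Wei (1987), and we include its proof. Summing the identity
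$$
\frac{E_{k+1}^2}{k+1}-\frac{E_k^2}{k}
=-\frac{E_k^2}{k(k+1)}+\frac{1+2E_ks_{k+1}(0)}{k+1}
$$
gives $A_t:=\sum_{k\le t}E_k^2/\{k(k+1)\}\le1+\log(t+1)+M_t$. Here $M_t$ is a martingale with predictable variation at most $4A_t$. Apply (S). ∎

### A.2 Proof of Proposition 3.3

**Step 1: Convergence.** Since $J_t\le Ct$, Lemma A.2(a) gives $\|g_t\|\le C\sqrt{\log t/J_t}$. By (2) with $p^*$ in place of $c$,
$$
|p_{t+1}-p^*|\le C\sqrt{\log t/J_t}.
\tag{5}
$$
Let $z_t=|\bar p_t-p^*|$. If $J_t>\sqrt t$, then (5) gives $z_{t+1}\le z_t+Ct^{-5/4}\sqrt{\log t}$. If $J_t\le\sqrt t$, we use $z_{t+1}\le z_t+|u_t|/t$. Over the times of this second kind in $[n,2n)$, we have $\sum u_t^2\le C\sqrt n$, so $\sum|u_t|/t\le Cn^{-1/4}$.

Summing over dyadic $n$ shows that $\sum_t(z_{t+1}-z_t)_+<\infty$. Thus $z_t$ converges. The increments of $\bar p_t$ tend to zero, so $\bar p_t$ converges to some $c$.

**Step 2: The bounds on $\mathcal E$.** Suppose $J_n/\log n\to\infty$ along a subsequence. By (5), the average $2\bar p_{2n}-\bar p_n$ of the next $n$ prices tends to $p^*$ along it, so $c=p^*$. Hence $J_t=O(\log t)$ on $\mathcal E$. The Cauchy–Schwarz inequality on the blocks $[2^jt,2^{j+1}t)$ then gives
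$$
|\bar p_t-c|\le\sum_{k\ge t}|u_k|/k=O\big(\sqrt{\log t/t}\big).
$$
The rest of (3) follows from $Q_t=J_t+t(\bar p_t-c)^2$ and Lemma A.2(a).

**Step 3: The limit lies in $\mathcal C$.** This is clear if $c=p^*$. On $\mathcal E$, (3) gives a subsequence along which $p_{t+1}\to c$ and $\hat b_t\to b'\in[b_-,b_+]$. By (2), the unclipped price minus $c$ tends to $c\{b(c)-b'\}/(2b')$. By Assumption 2.1, this limit is negative if $c=h$ and positive if $c=l$. Either case contradicts $p_{t+1}\to c$. So $c$ is interior, the limit is zero, and $b(c)=b'$. ∎

We record two consequences, writing $m_t=g_t(c)$.

**Lemma A.3.** *Almost surely, $m_t\to0$. For all large $t$ and all $z\in[l,h]$,*
$$
|\beta_t-\beta(c)|+\|g_t-\gamma_c\|\le C(|x_{t+1}|+|m_t|),
\tag{6}
$$
$$
t|m_t|\le C(|E_t|+S_t+\log t),
\qquad
\Big|\sum_{i\le t}s_i(\gamma_z)\Big|\le C\Big(|E_t|+\sum_{i\le t}|p_i-z|+\log t\Big).
\tag{7}
$$

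*Proof.* Lemma A.2(a) and $\bar p_t\to c$ give $m_t\to0$. If $p_{t+1}$ is not clipped, (6) follows from (2). If it is clipped, then $|x_{t+1}|\ge\operatorname{dist}(\mathcal C,\{l,h\})>0$, and (6) holds by boundedness.

By Lemma A.1(b) with $g'=0$,
$$
\Big|\sum s_i(g)-E_t-\sum\mu(g(p_i))\Big|
\le C\Big(\log t\sum|g(p_i)|\Big)^{1/2}+C\log t.
$$
Taking $g=\gamma_z$ gives the second part of (7). For $g=g_t$ we have $g_t(p_i)=m_t+\beta_tx_i$, so $|\sum\mu(g_t(p_i))|\ge f(0)t|m_t|-CS_t$ for large $t$. Use Lemma A.2(b) and absorb the square root to obtain the first part. ∎

### A.3 Proof of Lemma 3.4

Take a grid of $[l,h]$ with mesh $T^{-1/3}$. For each grid point $z$, list the first $\lfloor T^{3\eta}\rfloor$ indices $j$ with $|p_j-z|\ge T^{-\eta}/2$. Membership of $j$ in this list is known before $y_j$ is drawn. For any fixed $K_0$, two given entries of the list both satisfy $|y_j-\ell_z(p_j)|\le K_0T^{-1/3}$ with probability at most $CT^{-2/3}$.

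A union bound over grid points and pairs gives $CT^{1/3+6\eta-2/3}=CT^{-1/30}$. This is summable over dyadic $T$, so eventually no such pair exists.

On $\mathcal E$, take the grid point nearest to $c$. By (3), its list eventually contains every $j\le T$ with $|x_j|\ge T^{-\eta}$. The map $z\mapsto\ell_z$ is Lipschitz. With $K_0$ large enough, we conclude that for large dyadic $T$, at most one $j\le T$ satisfies
$$
|x_j|\ge T^{-\eta}\quad\text{and}\quad |r_j|\le2T^{-1/3}.
\tag{8}
$$

A pin has $x_j\ne0$, because $\varepsilon_j\ne0$. It therefore satisfies (8) for all large $T$, and there is at most one pin.

If $P(T)$ is empty infinitely often, those $T$ are clean. Otherwise, note that the elements of $P(T)$ and $P(2T)$ all satisfy (8) at horizon $2T$. So $P(T)$ is eventually a fixed singleton $\{j\}$. Then $r_j=0$, and all large dyadic $T$ are clean. ∎

### A.4 Proof of Proposition 3.5

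Work on $\mathcal E$. Call the limit *pinned* if there is a pin or $b(c)\in\{b_-,b_+\}$, and *free* otherwise.

**Step 1: Pinned limits.** The equation $r_j=0$ reads $(a-bc)(2c-p_j)=y_jc$. This is a quadratic in $c$, and its roots are $\mathcal F_j$-measurable. The endpoints of $\mathcal C$ are deterministic. A pinned limit thus equals one of countably many random variables, each known at a finite time. We may apply (S) to each of them from that time on, and hence to $c$.

Suppose $Q_t\to\infty$. Since $\beta(c)\ne0$, (S) gives a $\kappa>0$ such that, for large $t$,
$$
L_t(\gamma_c)-L_t(0)\ge\kappa Q_t,
\qquad
\sum_{i\le t}x_is_i(\gamma_c)=O(Q_t).
$$
By $L_t(g_t)\le L_t(0)$ and convexity,
$$
\kappa Q_t\le L_t(\gamma_c)-L_t(g_t)
\le m_t\sum_{i\le t}s_i(\gamma_c)+\{\beta_t-\beta(c)\}\sum_{i\le t}x_is_i(\gamma_c).
$$
By (6), there is a $\delta>0$ such that the last term is at most $\kappa Q_t/2$ whenever $t$ is large and $|x_{t+1}|\le\delta$. At those times, (7) gives
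$$
Q_t=O\big((E_t^2+S_t^2+\log^2t)/t\big).
$$
Divide by $t$ and sum. Hardy's inequality gives $\sum_{t\le T}S_t^2/t^2\le4Q_T$. With Lemma A.2(c) and (3), we obtain
$$
\sum_{t\le T:\ |x_{t+1}|\le\delta}Q_t/t=O(\log T).
$$
Only $O(\log T)$ times up to $T$ are omitted, so their reciprocals are summable. The display therefore contradicts $Q_t\to\infty$. Hence $\sum_ix_i^2<\infty$. This implies $S_t=o(\sqrt t)$, and (4) follows.

**Step 2: A slope statistic for free limits.** Let the limit be free and let $T$ be large and clean, so that $P(T)$ is empty. Fix a dyadic $n\in[T^{0.9},T/2]$. Put $\gamma=\gamma_{\bar p_n}$, which is $\mathcal F_n$-measurable. For $n\le t\le2n$, define
$$
Y_t=\sum_{i\le t}(p_i-\bar p_t)s_i(\gamma).
$$
Call $t\in[n,2n)$ *small* if $|u_t|\le n^{-0.4}$. We claim that
$$
|Y_t|\le R:=n^{-\eta}\log^2n\quad\text{at every small }t.
\tag{9}
$$

At a small time, (3) and (6) put both $g_t$ and $\gamma$ within $O(n^{-0.4})$ of $\gamma_c$. The slope constraint is then inactive. Optimality gives $v_i\in[-1,1]$ with $\sum(p_i-\bar p_t)v_i=0$ and with $v_i=s_i(g_t)$ except at two indices at most.

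If $v_i\ne s_i(g_t)$ or $s_i(g_t)\ne s_i(\gamma)$, then $|r_i|=O(n^{-0.4})=o(T^{-1/3})$. Since $P(T)$ is empty, such an index has $|p_i-\bar p_t|\le\rho:=2n^{-\eta}$. With $w=w_{\bar p_t,\rho}$, Lemma A.1(b) yields
$$
\begin{aligned}
Y_t&=\rho\sum w(p_i)\{s_i(\gamma)-s_i(g_t)\}+O(\rho)\\
&=\rho\sum w(p_i)\{\mu(\gamma(p_i))-\mu(g_t(p_i))\}
+O\big(\sqrt{n^{-0.4}J_t\log n}+\rho\log n\big).
\end{aligned}
$$
Replacing $\rho w(p_i)$ by $p_i-\bar p_t$ in the last sum costs $O(n^{-0.4}J_t/\rho)$. By Assumption 2.2,
$$
|\mu(z)-\mu(z')+2f(0)(z-z')|\le C|z-z'|(|z|+|z'|).
$$
The linear term contributes $-2f(0)\{\beta(\bar p_n)-\beta_t\}J_t=O(n^{-0.4}\log n)$. The remainder has the same order by Cauchy–Schwarz, since $J_t$, $\sum\gamma(p_i)^2$ and $\sum g_t(p_i)^2$ are all $O(\log n)$. Thus $Y_t=O(n^{-\eta}\log n)$, which proves (9).

**Step 3: An occupation bound.** Let $\bar s_t=t^{-1}\sum_{i\le t}s_i(\gamma)$. Then
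$$
\Delta Y_t:=Y_{t+1}-Y_t=\frac t{t+1}\,u_t\{s_{t+1}(\gamma)-\bar s_t\}.
$$
By (3) and (7),
$$
\bar s_t=O\big(\sqrt{\log n/n}\big),\qquad
|\mu(\gamma(p_{t+1}))|=O\big(|u_t|+\sqrt{\log n/n}\big).
$$
Over $[n,2n)$, the absolute conditional means of $\Delta Y_t$ therefore sum to $O(\log n)$. So do the conditional variances.

We now use a smoothed form of Tanaka's formula. Let $\psi(y)=\sqrt{y^2+R^2}$. It is convex and $1$-Lipschitz, and $\psi''\ge1/(12R)$ on $[-2R,2R]$. At small times, $|u_t|/2\le|\Delta Y_t|\le R$. By (9) and Taylor's theorem,
$$
\frac1{96R}\sum_{t\text{ small}}u_t^2
\le\psi(Y_{2n})-\psi(Y_n)-\sum\psi'(Y_t)\Delta Y_t
\le\Big|\sum\Delta Y_t\Big|+\Big|\sum\psi'(Y_t)\Delta Y_t\Big|.
$$
The right side is $O(\log n)$, by (F) and Borel–Cantelli over all dyadic $n$. The times that are not small have $\sum|u_t|\le n^{0.4}\sum u_t^2$. Hence
$$
\sum_{n\le t<2n}|u_t|=O\big(\sqrt{nR\log n}+n^{0.4}\log n\big)=O(n^{0.48}).
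$$

**Step 4: Summation.** For $2T^{0.9}\le t\le T$, Step 3 and (3) give
$$
|\bar p_t-c|\le\sum_{t\le k<T}|u_k|/k+|\bar p_T-c|
=O\big(t^{-0.52}+\sqrt{\log T/T}\big).
$$
Use $x_{t+1}=u_t+\bar p_t-c$ for these times, and (3) for earlier ones. For $n\in W(T)$,
$$
S_{2n}=O\big(T^{0.45}\sqrt{\log T}+n^{0.48}+n\sqrt{\log T/T}\big),
$$
which is $o(\sqrt n)$ uniformly. ∎

### A.5 Proof of Proposition 3.6

Fix a rational $\delta\in(0,1)$. For dyadic $n$, a *candidate* is a vertex formed from the first $2n$ observations whose error $g$ and unclipped price $q$ satisfy
$$
\|g-\gamma_{\bar p_n}\|\le K/\sqrt n,\qquad |q-\bar p_n|\le\delta/\sqrt n.
$$
The deterministic constant $K$ is fixed in Step 1. Call $n$ *calm* if $\sum_{n\le t<2n}E_t^2/t^2\le100$.

In Steps 1 and 2 we assume that $\mathcal E$ and (4) hold, that $T$ is large and clean, and that $n\in W(T)$. Then $|\bar p_n-c|\le S_n/n=o(n^{-1/2})$.

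**Step 1: In a calm block, at least half the fits are candidates.** If $n$ is calm, at most $n/4$ times in $[n,2n)$ have $|E_t|>40\sqrt n$. By (4), only $o(n)$ times have $|x_{t+1}|>\delta/(2\sqrt n)$. At all other times the price is unclipped, and (6) and (7) give $\|g_t-\gamma_c\|\le C/\sqrt n$. Take $K=C+1$, which does not depend on $\delta$.

**Step 2: There are few candidates.** We show that their number is at most $C_*\delta\sqrt n+o(\sqrt n)$. Here $C_*$ may depend on the path but not on $\delta$. Every candidate has $|q-c|\le2\delta/\sqrt n$. There are three types.

*Boundary slope.* For large $n$, such a candidate must have $b'=b(c)$. By (2), $\|g-\gamma_c\|\le C\delta/\sqrt n$. The candidate is determined by an observation with $|r_i|\le C\delta/\sqrt n$. By Lemma A.1(c), there are at most $C(\delta\sqrt n+\log n)$ of these.

*Through the pin $j$.* Here $y_j=b'(2q-p_j)=b(c)(2c-p_j)$, and $y_j\ne0$ almost surely. Hence $\|g-\gamma_c\|=O(|q-c|)$. Unless the slope is on the boundary, the line contains a second observation, which has $|r_i|=O(\delta/\sqrt n)$. Lemma A.1(c) bounds their number by $O(\delta\sqrt n+\log n)$.

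*Through two observations $i<j$ that are not pins.* Both residuals are $O(n^{-1/2})$. Since $T$ is clean, $|x_i|,|x_j|\le n^{-\eta}$.

For $z$ in a grid of $[l,h]$ with mesh $1/n$, write $x_i'=p_i-z$ and $r_i'=y_i-\ell_z(p_i)$. Define
$$
I=\{i\le2n:\ |r_i'|\le K'/\sqrt n,\ |x_i'|\le2n^{-\eta}\},
$$
$$
Z_j=\mathbf 1\{|x_j'|\le2n^{-\eta}\}\cdot
\#\{i\in I:\ i<j,\ |r_i'-r_j'|\le K'|p_i-p_j|/\sqrt n\}.
$$
At the grid point nearest to $c$, every candidate has $\|g-\gamma_z\|\le(K+1)/\sqrt n$. So for a large enough deterministic $K'$, the sum $\sum_{j\le2n}Z_j$ at that point bounds the number of candidates of this type.

Let $B=n^{1/2-\eta/2}$. We apply the exponential supermartingale based on $e^v\le1+2v$ for $v\in[0,1]$, followed by a union bound. Almost surely, for large $n$ and every grid point,
$$
\sum_{j\le2n}\min(Z_j,B)\le2\sum_{j\le2n}\mathbb E[Z_j\mid\mathcal F_{j-1}]+3B\log n.
$$
The truncation has no effect, because Lemma A.1(c), applied to the line $\gamma_z+r_j'$, gives $Z_j\le C(n^{1/2-\eta}+\log n)\le B$.

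Now take the grid point nearest to $c$, so that $S':=\sum_{i\le2n}|x_i'|=o(\sqrt n)$. Since $f$ is bounded,
$$
\sum_{j\le2n}\mathbb E[Z_j\mid\mathcal F_{j-1}]
\le\frac C{\sqrt n}\Big(2n\sum_{i\in I}|x_i'|+|I|\,S'\Big).
$$
Lemma A.1(c), with weights $1$ and $|w_{z,2n^{-\eta}}|$, gives
$$
|I|\le C\sqrt n,\qquad \sum_{i\in I}|x_i'|\le C\big(S'/\sqrt n+n^{-\eta}\log n\big).
$$
Therefore $\sum_jZ_j\le C(S'+B\log n)=o(\sqrt n)$.

**Step 3: Each candidate is selected rarely.** This step assumes neither $\mathcal E$ nor (4). Order the candidates by the first time $t\ge n$ at which they are vertices, breaking ties by a fixed rule. The $k$th candidate, if it exists, is then known at a stopping time.

Let $\sigma$ be the smaller of $2n$ and the first $t\ge n$ with $\sum_{n<i\le t+1}|p_i-\bar p_n|>\sqrt n$. This is a stopping time, because $p_{t+1}$ is $\mathcal F_t$-measurable.

For a candidate with error $g$, let $G_t=\sum_{i\le t}s_i(g)$. Once the candidate is known, $G_t$ takes steps $\pm1$ whose conditional means are at most $C(K/\sqrt n+|p_{t+1}-\bar p_n|)$ in absolute value. Before $\sigma$, these bounds sum to at most $C\sqrt n$. By the optimality condition in Lemma A.2(b), which holds at every $t\ge t_0$, the candidate can be selected only when $|G_t|\le4$.

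Fix an integer $k$ with $|k|\le4$. Let $\tau$ be the first time at which the candidate is known and $G_\tau=k$. On $\{\tau<\sigma\}$,
$$
\sum_{\tau\le t<\sigma}\mathbf 1\{G_t=k\}
=|G_\sigma-G_\tau|-\sum_{\tau\le t<\sigma}H_t(G_{t+1}-G_t),
$$
where $H_t\in\{-1,0,1\}$ is the sign of $G_t-k$. Split each term on the right into its drift and martingale parts. Given $\mathcal F_n$, each term has expected absolute value at most $C\sqrt n$.

Let $V_n$ count the times in $[n,\sigma)$ at which $\hat\theta_t$ is among the first $\lfloor\nu\sqrt n\rfloor$ candidates. Then $\mathbb E[V_n\mid\mathcal F_n]\le C\nu n$. Fix $\nu>0$, independent of $\delta$, such that
$$
\mathbb P(V_n\ge n/2\mid\mathcal F_n)\le0.01.
$$
The variable $V_n$ is $\mathcal F_{2n}$-measurable. By (S), almost surely at most $(0.01+o(1))\log_2T$ dyadic $n\le T$ have $V_n\ge n/2$. This holds for all rational $\delta$ simultaneously.

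**Step 4: Contradiction.** Suppose $\mathcal E$ and (4) hold, and choose a rational $\delta$ with $C_*\delta<\nu/2$. Let $T$ be large and clean. For $n\in W(T)$, (4) gives $\sigma=2n$. By Steps 1 and 2, every calm $n\in W(T)$ has $V_n\ge n/2$.

By Lemma A.2(c), at most $(0.01+o(1))\log_2T$ dyadic $n\le T$ are not calm. Step 3 then gives $|W(T)|\le(0.02+o(1))\log_2T$. But $|W(T)|\ge0.06\log_2T-1$. ∎

### A.6 Proof of Theorem 3.1

By Propositions 3.5 and 3.6, $c=p^*$ almost surely. Thus $\beta(c)=0$ and $m_t\to0$. It remains to show that $\beta_t\to0$.

Fix a small rational $\delta>0$. Let $A=\{i:|p_i-p^*|\ge\delta\}$ and $N_t=|A\cap[1,t]|$. By (6), there is a $C_1$ such that $|\beta_t|\le C_1\delta$ for all large $t$ with $t+1\notin A$. Choose $C_2>C_1$ with $\kappa_1(C_2-C_1)^2\ge9\kappa_2C_1^2$. Neither constant depends on $\delta$, so it suffices to prove $\limsup_t|\beta_t|\le C_2\delta$.

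This is clear if $A$ is finite, so assume $N_t\to\infty$. The complement of $A$ is infinite. Otherwise $J_t=Q_t-t(\bar p_t-p^*)^2$ would grow linearly, and (5) would give $p_t\to p^*$.

Membership in $A$ is predictable. Applying (S) on finite nets gives, uniformly over affine $g$ of bounded norm,
$$
\sum_{i\in A,\ i\le t}\big\{|\varepsilon_i-g(p_i)|-|\varepsilon_i|-\Psi(g(p_i))\big\}=o(N_t).
\tag{10}
$$

Suppose $|\beta_T|>C_2\delta$ for arbitrarily large $T$. Let $s\le T$ be the last time with $s+1\notin A$. Then $s<T$ and $s\to\infty$. For large $T$ and all $i\in A$,
$$
|g_s(p_i)|\le2C_1\delta|x_i|,\qquad |g_T(p_i)|\ge(C_2-C_1)\delta|x_i|.
$$
Put $\bar g=(g_s+g_T)/2$. There is a $\kappa_\delta>0$ such that, at every $p_i$ with $i\in A$,
$$
\Psi(g_T)-\Psi(g_s)\ge\kappa_\delta,
\qquad
\Psi(g_T)+\Psi(g_s)-2\Psi(\bar g)\ge\kappa_\delta.
\tag{11}
$$
The first bound follows from the choice of $C_2$. For the second, $|g_T(p_i)-g_s(p_i)|\ge C_1\delta^2$, and for small $\delta$ we have $\Psi''\ge f(0)$ on a neighborhood of $g_s(p_i)$ of fixed size.

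By optimality at time $s$,
$$
L_s(g_T)-L_s(g_s)\ge L_s(g_T)+L_s(g_s)-2L_s(\bar g)\ge\kappa_\delta N_s-o(N_s).
$$
In the last step we dropped the nonnegative terms with $i\notin A$ and used (10) and (11). All indices from $s+2$ to $T$ belong to $A$. Adding their losses and that of observation $s+1$ gives
$$
L_T(g_T)-L_T(g_s)\ge\kappa_\delta N_T-o(N_T)-C>0.
$$
This contradicts optimality at time $T$. Hence $\beta_t\to0$, so $\hat\theta_t\to(a,b)$ and $p_t\to p^*$. ∎

### A.7 Proof of Proposition 3.7

Fix a deterministic $c\ne p^*$ in the interior of $\mathcal C$. We choose $J$ large, then $\delta$ small, then $n$ large. Use $n$ initial prices with $\bar p_n=c$ and $J_n=J$. In this proof, hats denote the unconstrained least squares fit and bars denote averages. Set
$$
K_t=t\,\bar y_t(\bar y_t-\hat b_t\bar p_t)+2\hat b_t^2J_t.
$$

**Step 1: An exact recursion.** Let
$$
\vartheta_t=\begin{pmatrix}\hat a_t\\-\hat b_t\end{pmatrix},\qquad
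U_t=\sum_{i\le t}\begin{pmatrix}1&p_i\\p_i&p_i^2\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}0&-2\\1&0\end{pmatrix}.
$$
The normal equations give $K_t=\det(U_t\vartheta_t,\Gamma\vartheta_t)$.

Suppose $p_{t+1}=\hat a_t/(2\hat b_t)$. Then $\Gamma\vartheta_t=2\hat b_t(1,p_{t+1})^\top$, so replacing $U_t$ by $U_{t+1}$ leaves this determinant unchanged. With the prediction error $\zeta=y_{t+1}-\hat a_t+\hat b_tp_{t+1}$, we have
$$
\vartheta_{t+1}=\Big(I+\frac{\zeta}{2\hat b_t}U_{t+1}^{-1}\Gamma\Big)\vartheta_t.
$$
Both columns of the determinant are thus multiplied by $I+\zeta\,\Gamma U_{t+1}^{-1}/(2\hat b_t)$. Hence $K_{t+1}=K_t(1+X_t)$, where
$$
X_t=\lambda_t\zeta+\frac{\zeta^2}{2\hat b_t^2(t+1)J_{t+1}},
\qquad
\lambda_t=\frac{\bar p_{t+1}}{2\hat b_tJ_{t+1}}.
$$

**Step 2: A trapping region.** Let $\tau$ be the first $t\ge n$ at which one of the following fails:
$$
|K_t|\le1,\quad|\bar\varepsilon_t|\le\delta,\quad|\bar p_t-c|\le\delta,\quad
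J_t\le2J,\quad|\hat b_t-b(c)|\le\sqrt\delta.
$$
Before $\tau$, the slope and price constraints are inactive, and
$$
|u_t|=\frac{|\bar y_t-\hat b_t\bar p_t|}{2\hat b_t}\le\frac{CJ}t.
$$
For large $n$, the third and fourth conditions therefore still hold at $\tau$. If the first two also hold at $\tau$, then $|\varepsilon_\tau|\le2\delta\tau$, so the last change in $\hat b$ is at most $C\delta$. The bound $|K_\tau|\le1$ then gives $|\hat b_\tau-b(c)|\le C\delta$, which is the fifth condition. So if $\tau<\infty$, one of the first two conditions fails at $\tau$.

**Step 3: Survival.** Before $\tau$, we have $1/(CJ)\le\lambda_t\le C/J$ and $|X_t-\lambda_t\varepsilon_{t+1}|\le C\delta(1+\varepsilon_{t+1}^2)$. The inequality $|1+v|^{1/2}\le1+v/2-v^2/8+C|v|^3$, valid for all real $v$, gives
$$
\mathbb E\big[|1+X_t|^{1/2}\mid\mathcal F_t\big]
\le1-\tfrac18\lambda_t^2\operatorname{Var}(\varepsilon_1)+C(J^{-3}+\delta)\le1.
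$$
Thus $|K_{t\wedge\tau}|^{1/2}$ is a supermartingale.

Consider the initial fits with $|K_n|<1/16$, $|\bar\varepsilon_n|<\delta/2$ and $|\hat b_n-b(c)|<\sqrt\delta$. They form an open set. It is nonempty for large $n$, since at $\bar\varepsilon_n=0$ the quantity $K_n$ changes sign between $\hat b_n=b(c)$ and $\hat b_n=b(c)+\sqrt\delta/2$. The initial fit has full support, so this set has positive probability.

From such a start, the first condition fails at $\tau$ with probability at most $1/4$, by the maximal inequality. For large $n$, the second condition ever fails with probability at most $1/4$, by the strong law. Hence $\tau=\infty$ with positive probability. On that event, $|p_t-c|\le2\delta<|c-p^*|$ for all $t>n$. ∎
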